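# Fixing the Rate: From Gated ReLU Relaxations to Sharp Prediction Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a two-layer ReLU network with weight decay is equivalent to a convex program, and its gated ReLU relaxation is a group lasso that learns a kernel. Dwaraknath, Ergen and Pilanci stated an $n^{-1/2}$ bound on the in-sample prediction error of the gated program. We determine the exact worst-case rates of both programs. For arbitrary bounded data in $\mathbb R^d$, they are $n^{-d/(2d-1)}$ for the gated program and $n^{-(d+2)/(2d+1)}$ for the ReLU program. The ReLU bound has no logarithmic factor and its constant is independent of the dimension. Both features improve on the best previous bounds for trained networks. We also show that the gated program can be held to its slower rate by a single-neuron teacher, for all regularization parameters at once. Adding $O(\sqrt n)$ fixed neurons repairs this. Finally, we prove the same rates for the test error under any bounded input distribution, with a data-driven regularization parameter.

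## 1 Introduction

Convex reformulations describe the global minimizers of regularized two-layer ReLU networks [2]. Dropping their cone constraints gives the gated ReLU program [3], an ordinary group lasso. Dwaraknath, Ergen and Pilanci [1] showed that this program performs Multiple Kernel Learning (MKL) over a family that contains the Neural Tangent Kernel (NTK). Their main theorem gives an in-sample prediction error of order $n^{-1/2}$ for data generated by a noisy ReLU network. They leave the test error open.

For the ReLU program, two kinds of guarantee are available. Rademacher bounds have dimension-free constants but give the rate $n^{-1/2}$ [4]. Localized bounds have the optimal exponent, but lose a logarithm and a constant that depends on the dimension [7, 8, 9]. We give one argument, based on Gaussian small ball probabilities, that covers both programs and avoids both losses.

**Notation and Preliminaries.** We write $\|\cdot\|$ for the Euclidean norm, $B_2$ for its unit ball and $\mathrm{dist}$ for Euclidean distance. The standard Gaussian measure is $\gamma$, and $\zeta\sim\gamma$. The letter $C$ denotes an absolute constant that may change between occurrences. The constants $C_0,\dots,C_3$ are absolute and fixed.

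We consider ReLU and gated ReLU networks of arbitrary finite width,
$$f_R(x,\theta)=\sum_j (x^Tw_j)_+\,a_j,\qquad f_G(x,\theta)=\sum_j \mathbb 1\{x^Tg_j\ge0\}\,x^Tw_j\,a_j .$$
Let $\mathrm{cost}(\theta)=\sum_j\|w_j\||a_j|$. After each neuron is rescaled optimally, this equals the weight decay penalty $\frac12\sum_j(\|w_j\|^2+a_j^2)$.

The data matrix $X\in\mathbb R^{n\times d}$ is nonzero with rows $x_i$, and $r$ is any integer with $r\ge\max\{2,\operatorname{rank}X\}$. The targets are $y=f^*+\epsilon$, where
$$\mathbb E\,\Phi(\epsilon)\le\mathbb E\,\Phi(\sigma\zeta)\quad\text{for every convex }\Phi. \tag{1}$$
This includes the $\mathcal N(0,\sigma^2I_n)$ noise of [1]. By Jensen's inequality, it also includes independent centered noise bounded by $\sigma\sqrt{2/\pi}$, and it remains true when $\sigma$ is increased.

**Our Contributions.**

- In Section 5, we bound the prediction error of both programs for every data matrix and every regularization parameter, with absolute constants (Theorem 5.1). This corrects and sharpens the main theorem of [1].
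- In Section 6, we show that both rates are minimax optimal (Theorem 6.1). We also show that the gated program is suboptimal for ReLU teachers (Theorem 6.2), and we repair it without adding constraints (Theorem 6.3).
- In Section 7, we bound the test error with a data-driven regularization parameter (Theorem 7.1). This removes the logarithm from both rates in [8] (Corollary 7.2).

## 2 Convex Programs and Their Prediction Error

We first recall the two programs and what is known about their error.

### 2.1 Convex Programs for ReLU Networks

Let $D(g)=\mathrm{diag}(\mathbb 1\{Xg\ge0\})$, and let $\mathcal D_X=\{D_1,\dots,D_p\}$ be the set of all such masks. The outputs of single neurons of cost at most one form the compact sets
$$\mathcal A_G=\{DXw: D\in\mathcal D_X,\ \|w\|\le1\},\qquad \mathcal A_R=\{\pm(Xu)_+:\|u\|\le1\}\subset\mathcal A_G .$$
For $\bullet\in\{G,R\}$, let $\|f\|_\bullet$ be the least cost of a network of that type with outputs $f\in\mathbb R^n$, or $+\infty$ if there is none. Its unit ball is $\operatorname{conv}\mathcal A_\bullet$, and it is the support function of
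$$K_\bullet=\{z:|z^Ta|\le1\text{ for all }a\in\mathcal A_\bullet\}.$$
The fitted values of a globally optimal network are
$$\hat f_\lambda=\arg\min_f\ \frac1n\|f-y\|^2+\lambda\|f\|_\bullet . \tag{2}$$
For $\bullet=R$, this is the exact convex program of [2]. For $\bullet=G$, it is the group lasso studied in [1, 3],
$$\min_{w_i}\ \frac1n\Big\|\sum_{i=1}^pD_iXw_i-y\Big\|^2+\lambda\sum_{i=1}^p\|w_i\|. \tag{3}$$

### 2.2 Existing Error Bounds

Theorem 6.1 of [1] takes a ReLU teacher $f^*=\sum_iD_iXw_i^*$ and $\lambda=t\sigma\|X\|_F/n$ in (3). It states that, with probability at least $1-2e^{-t^2/8}$,
$$\frac1n\|\hat f_\lambda-f^*\|^2\le2\lambda\sum_i\|w_i^*\|. \tag{4}$$
The proof uses $\|X^TD_i\epsilon\|\le\|X^T\epsilon\|$, which fails because a mask can remove cancellations. The statement itself needs a correction. (All proofs are in the supplementary material.)

**Proposition 2.1.** *Let $d=n+1$, $x_i=(e_1+e_{i+1})/\sqrt2$, $f^*=0$ and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$. With probability tending to one, the solution of (3) has $\frac1n\|\hat f_\lambda\|^2\ge\sigma^2/64$ for all $\lambda\le\sigma/4$. In particular, (4) fails for every fixed $t$ with probability tending to one.*

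More is known for the ReLU program. We count the bias as one of the $d$ coordinates. Wang and Lin [5] obtained $\sqrt{d\log n/n}$ through a group lasso formulation. Liu, Dadi and Cevher [6] obtained $n^{-(d+1)/(2d)}$ with a relaxed dependence on $d$, under an $\ell_1$ path norm. Parhi and Nowak [7] reached $n^{-(d+2)/(2d+1)}$ up to logarithms. The closest result is that of Yang and Zhou [8], who proved the bound
$$C_d\,n^{-(d+2)/(2d+1)}\log n$$
for any bounded input distribution. The recent extension [9] to powers of the ReLU keeps the logarithm.

Rates without logarithms are known in other settings. For uniform inputs, the entropy estimates of Siegel and Xu [10] determine the minimax rate over all estimators [11], with constants depending on $d$. The univariate case goes back to Mammen and van de Geer [12]. Nagler [13] treats Hölder classes using deep networks of tuned size.

## 3 Regularized Least Squares and Small Balls

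The usual lasso argument takes $\lambda$ large enough for the noise to lie in a multiple of the dual ball. It suffices for the noise to lie near that set.

**Lemma 3.1.** *Let $K\subset\mathbb R^n$ be closed, convex and symmetric, with support function $\Omega$. Let $\hat f$ minimize $\frac1n\|f-y\|^2+\lambda\Omega(f)$, and put $\tau=n\lambda/2$. Then, for all $f$,*
$$\frac1n\|\hat f-f^*\|^2\le\frac1n\|f-f^*\|^2+2\lambda\Omega(f)+\frac1n\mathrm{dist}(\epsilon,\tau K)^2 .$$
*Moreover, with probability at least $1-e^{-t}$,*
$$\mathrm{dist}(\epsilon,\tau K)^2\le4\sigma^2\big(t-\log\gamma(\tau K/\sigma)\big).$$

Distances to scaled subdifferentials appear in the analysis of proximal denoising [14]. That correlated features permit a smaller $\lambda$ was observed in [15, 16]. The second claim is an application of Maurey's inequality [17], and it lets us use sets whose Gaussian measure is exponentially small.

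## 4 Small Balls for Gated ReLU and ReLU

We now estimate the Gaussian measure of the two dual balls.

**Definition 4.1.** The scale $L$ and the exponents $\beta$ and $\alpha=\beta/(\beta+1)$ of each program are as follows. We drop subscripts when a statement holds for both.

| | $L$ | $\beta$ | $\alpha$ |
|---|---|---|---|
| $G$ | $\sqrt r\,\lVert X\rVert_{\rm op}$ | $2(r-1)$ | $(2r-2)/(2r-1)$ |
| $R$ | $\lVert X\rVert_F$ | $2(r-1)/3$ | $(2r-2)/(2r+1)$ |

The two programs are linked because gated neurons are derivatives of ReLU neurons.

**Lemma 4.2.** *For all $u,u'$,*
$$(Xu)_+-(Xu')_+=\int_0^1D\big(u'+t(u-u')\big)X(u-u')\,dt .$$
*In particular, $\|(Xu)_+-(Xu')_+\|_G\le\|u-u'\|$.*

**Theorem 4.3.** *There is an absolute constant $C_0$ such that, for both programs, every $X$ and every $\tau>0$,*
$$-\log\gamma(\tau K_\bullet)\le1+(C_0L/\tau)^{\beta}.$$

For $K_G$, we combine Haussler's packing bound [18] with Talagrand's chaining method for small balls [19]. For $K_R$, Lemma 4.2 shows that $u\mapsto z^T(Xu)_+$ has a small Lipschitz constant when $z$ lies in a small multiple of $K_G$. Counting Lipschitz functions, as Kolmogorov and Tikhomirov did [20], then turns the first estimate into the second. Every factor that depends on the dimension is at most $C^{r-1}$, so the power $\beta$ absorbs it.

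## 5 Analysis of Prediction Error

Lemma 3.1 and Theorem 4.3 give our main result.

**Theorem 5.1 (Prediction Error of Gated ReLU and ReLU).** *For both programs, every $X$, every $f^*\in\mathbb R^n$ and all $\lambda,t>0$, with probability at least $1-e^{-t}$,*
$$\frac1n\|\hat f_\lambda-f^*\|^2\le\inf_f\Big\{\frac1n\|f-f^*\|^2+2\lambda\|f\|_\bullet\Big\}+\frac{4\sigma^2}{n}\Big[\Big(\frac{2C_0\sigma L}{n\lambda}\Big)^{\beta}+1+t\Big]. \tag{5}$$
*In particular, suppose $\|f^*\|_\bullet\le B$ with $B>0$. Put $s=BL/\sigma$ and $\lambda=2C_0\sigma Ls^{\alpha-1}/n$. Then, with the same probability,*
$$\frac1n\|\hat f_\lambda-f^*\|^2\le\frac{4\sigma^2}{n}\big[(C_0+1)s^{\alpha}+1+t\big]. \tag{6}$$

A ReLU teacher of cost $B$ satisfies the hypothesis for both programs. If $\|x_i\|\le1$, then $L_G\le\sqrt{rn}$ and $L_R\le\sqrt n$. The resulting rates are $n^{-r/(2r-1)}$ and $n^{-(r+2)/(2r+1)}$.

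**Remark 5.2 (Comparison with [1]).** Taking $\lambda=2C_0\sigma L_G/n$ in (5) gives a corrected form of (4), up to an additive $4\sigma^2(2+t)/n$. The scale $L_G$ equals $\|X\|_F$ for whitened data of rank $r$, and Proposition 2.1 shows that $\|X\|_F$ cannot replace it in general. The smaller $\lambda$ in (6) then improves $s$ to $s^\alpha$. The exponent $\alpha_G$ is the one suggested by classical entropy bounds for convex hulls of VC classes [21, Section 2.6]. The number $p$ of kernels in the MKL problem does not enter the bound.

## 6 Lower Bounds and Fixing the Gated Program

In the next two theorems the noise is $\mathcal N(0,\sigma^2I_n)$, $r=d\ge2$ and $\bar s=B\sqrt n/\sigma\ge1$. The positive constants $c_d,C_d$ depend only on $d$. For fixed $d$, $B$ and $\sigma$, the hypotheses hold for all large $n$.

**Theorem 6.1.** *For either program, if $n\ge C_d\bar s^{\alpha}$, there is a data matrix with $\|x_i\|\le1$ on which every estimator $\tilde f$ satisfies*
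$$\sup_{\|f^*\|_\bullet\le B}\mathbb E\,\frac1n\|\tilde f-f^*\|^2\ge c_d\frac{\sigma^2}{n}\bar s^{\alpha}.$$

For ReLU networks this is a fixed design version of a known lower bound [7, 11]. The use of nearly orthogonal ridge functions follows [10].

The teachers in [1] are ReLU networks, so the gated program might still achieve the faster exponent on them. The next theorem rules this out.

**Theorem 6.2 (Suboptimality of Gated ReLU).** *If $n\ge C_d\bar s^{\alpha_G}$, there are a data matrix with $\|x_i\|\le1$ and a single neuron $f^*=(Xu^*)_+$ with $\|u^*\|\le B$ for which the solutions of (3) satisfy*
$$\inf_{\lambda>0}\frac1n\|\hat f_\lambda-f^*\|^2\ge c_d\frac{\sigma^2}{n}\bar s^{\alpha_G}$$
*with probability at least $1-2\exp(-c_d\bar s^{\alpha_G})$.*

Thus $n^{-d/(2d-1)}$ is the exact worst-case rate for the estimator and model of [1], even with oracle tuning. The teacher in the proof lies inside a large face of the gated unit ball. The program can fit noise along this face at no extra penalty.

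Lemma 4.2 suggests a repair. If each teacher neuron is rounded to a nearby fixed neuron, the remainder has small gated norm. For a finite set $U$, consider the unconstrained group lasso
$$\min_{w_i,\,b_u}\ \frac1n\Big\|\sum_{i=1}^pD_iXw_i+\sum_{u\in U}b_u(Xu)_+-y\Big\|^2+\lambda\sum_{i=1}^p\|w_i\|. \tag{7}$$

**Theorem 6.3.** *Let $X$ be arbitrary, assume (1), and let $\|f^*\|_R\le B$ and $s=BL_G/\sigma$. There are $\lambda$ and $U$, depending only on $X,B,\sigma,r$, with $|U|\le s^{\alpha_R}$, such that the fitted values of (7) satisfy*
$$\frac1n\|\hat f-f^*\|^2\le\frac{C\sigma^2}{n}\big(s^{\alpha_R}+1+t\big)$$
*with probability at least $1-e^{-t}$.*

## 7 Analysis of Test Error

Let $x_1,\dots,x_n$ be independent draws from any distribution $P$ on the unit ball of $\mathbb R^d$, where $d\ge2$. Let $y_i=f^*(x_i)+\epsilon_i$, where (1) holds conditionally on $X$ and $f^*$ is bounded. After increasing $\sigma$ if necessary, assume $|f^*|\le\sigma$.

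Take $r=d$, $\bar L_G=\sqrt{dn}$ and $\bar L_R=\sqrt n$. Let $\hat\theta$ be a measurable choice of minimizer of
$$\|f_\bullet(X,\theta)-y\|^2+C_1\sigma^2\big(\bar L\,\mathrm{cost}(\theta)/\sigma\big)^{\alpha}. \tag{8}$$
Concave penalties of this kind were used for adaptation by van de Geer [22]. A concave function lies below its tangents, so $\hat\theta$ either has cost zero or solves (2) for some $\lambda$. Hence (8) is a rule for choosing $\lambda\in(0,\infty]$ in the convex program. It does not use the cost of the teacher.

**Theorem 7.1 (Test Error).** *Let $T$ denote clipping to $[-\sigma,\sigma]$. There are absolute constants $C_1,C$ such that, for both programs,*
$$\mathbb E\|Tf_\bullet(\cdot,\hat\theta)-f^*\|_{L^2(P)}^2\le\inf_\theta\Big\{4\|f_\bullet(\cdot,\theta)-f^*\|^2_{L^2(P)}+\frac{C\sigma^2}{n}\Big[1+\Big(\frac{\bar L\,\mathrm{cost}(\theta)}{\sigma}\Big)^{\alpha}\Big]\Big\}.$$

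The proof converts small balls into entropy, following Kuelbs and Li [23] and using [24]. It then applies offset symmetrization [25].

**Corollary 7.2.**

1. *Let $f^*$ be a ReLU network of cost at most $\sigma$, or an $L^2(P)$ limit of such networks. The expected test error is at most $C\sigma^2n^{-(d+2)/(2d+1)}$ for the ReLU program and $C\sqrt d\,\sigma^2n^{-d/(2d-1)}$ for the gated program.*
2. *Let $x=(\xi,1)/\sqrt2$ with $\xi$ in the unit ball of $\mathbb R^q$. Let $f^*$, as a function of $\xi$, lie in the unit Hölder ball of order $0<\rho<(q+3)/2$. The ReLU program has expected test error at most $C_{q,\rho,\sigma}\,n^{-2\rho/(2\rho+q)}$, without knowledge of $\rho$.*

In [8], both ReLU rates carry a factor $\log n$, and $\lambda$ is chosen according to the function class.

## 8 Discussion and Limitations

We found the worst-case prediction error of the gated ReLU and ReLU programs from a single small ball estimate. The gated relaxation loses a power of $n$ on ReLU teachers, and a block of fixed neurons recovers it.

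The constants in our lower bounds depend on $d$. The rates are therefore sharp in $n$, $B$ and $\sigma$ for each dimension, but we do not determine the exact dependence on $d$. The gain over $n^{-1/2}$ is substantial only when $\log n$ is large compared with the rank. Theorem 6.2 concerns a specially constructed data matrix. The test bounds hold in expectation and require a known $\sigma$. Finally, all results concern global minimizers over the full set of masks. They do not cover subsampled masks or reduce the cost of solving the programs.

# Supplementary Material

## A Proofs and Theoretical Results

### A.1 Results Used in the Proofs

- **(F1)** [18] Let a class of binary functions have VC dimension at most $v$. For any probability measure and $\eta\in(0,1]$, it contains an $\eta$-net in $L^1$ of size at most $e(v+1)(2e/\eta)^v$.
- **(F2)** [26] The Gaussian measure of a finite intersection of symmetric slabs is at least the product of their measures.
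- **(F3)** For closed symmetric convex $K$, we have $e^{-\|z\|^2/2}\gamma(K)\le\gamma(K+z)\le\gamma(K)$ (the Cameron–Martin and Anderson inequalities). For a subspace $W$ with standard Gaussian measure $\gamma_W$, we have $\gamma_W(K\cap W)\ge\gamma(K)$. Indeed, by Prékopa's theorem the measures of parallel sections form an even log-concave function, which is largest at $0$.
- **(F4)** [17] For closed $S$, $\mathbb E\exp(\mathrm{dist}(\zeta,S)^2/4)\le1/\gamma(S)$.
- **(F5)** [24] Let $N(A,A')$ be the number of translates of $A'$ needed to cover $A$. Every symmetric convex body $F$ with polar $F^\circ$ satisfies $\log N(F,CB_2)\le C\log N(B_2,F^\circ)$.
- **(F6)** [27] For independent random signs $\omega_i$, an $\ell$-Lipschitz function $\varphi$ and any offset $b$,
$$\mathbb E\sup_\theta\Big[\sum_i\omega_i\varphi(h_i(\theta))+b(\theta)\Big]\le\mathbb E\sup_\theta\Big[\ell\sum_i\omega_ih_i(\theta)+b(\theta)\Big].$$
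- **(F7)** [28] If the numbers $\vartheta_a$ are $\delta$-separated modulo 1, then
$$\sum_{m=0}^{M-1}\Big|\sum_ab_ae^{2\pi \mathrm i m\vartheta_a}\Big|^2\le(M+\delta^{-1})\sum_a|b_a|^2 .$$

We also use the textbook forms of Dudley's bound, the Sudakov–Fernique inequality, Gaussian concentration and Assouad's lemma.

Two elementary facts recur. If $\Omega$ is the support function of $K$, projecting $z$ onto $\tau K$ gives
$$z^Th\le\mathrm{dist}(z,\tau K)\|h\|+\tau\Omega(h). \tag{9}$$
With $\tau=n\lambda/2$, the optimality conditions of (2) are
$$y-\hat f_\lambda\in\tau K_\bullet,\qquad(y-\hat f_\lambda)^T\hat f_\lambda=\tau\|\hat f_\lambda\|_\bullet . \tag{10}$$

### A.2 Proof of Proposition 2.1

The rows of $X$ are linearly independent, so all $2^n$ masks occur. Hence $a=\mathrm{diag}(\mathbb 1\{\epsilon\ge0\})Xe_1$ belongs to $\mathcal A_G$, and $\|a\|\le\sqrt n$. By the law of large numbers,
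$$\frac{\epsilon^Ta}{n}=\frac1{\sqrt2\,n}\sum_i(\epsilon_i)_+\longrightarrow\frac{\sigma}{2\sqrt\pi}>\frac\sigma4 .$$
For $\lambda\le\sigma/4$, (10) gives $(\epsilon-\hat f_\lambda)^Ta\le\sigma n/8$. So $\sqrt n\,\|\hat f_\lambda\|\ge\sigma n/8$ for all such $\lambda$, with probability tending to one. Finally, the parameter in (4) is $t\sigma/\sqrt n$, and the right side of (4) is zero. ∎

### A.3 Proof of Lemma 3.1

By strong convexity,
$$\|y-\hat f\|^2+2\tau\Omega(\hat f)+\|\hat f-f\|^2\le\|y-f\|^2+2\tau\Omega(f).$$
Substituting $y=f^*+\epsilon$ gives
$$\|\hat f-f^*\|^2\le\|f-f^*\|^2+2\epsilon^T(\hat f-f)-\|\hat f-f\|^2+2\tau\big(\Omega(f)-\Omega(\hat f)\big).$$
Let $\Delta=\mathrm{dist}(\epsilon,\tau K)$. By (9),
$$2\epsilon^T(\hat f-f)\le\Delta^2+\|\hat f-f\|^2+2\tau\big(\Omega(\hat f)+\Omega(f)\big).$$
This proves the first claim. The function $\exp(\Delta^2/4\sigma^2)$ is convex in $\epsilon$, so (1) and (F4) bound its mean by $1/\gamma(\tau K/\sigma)$. Markov's inequality gives the second claim. ∎

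### A.4 Proof of Lemma 4.2

The function $t\mapsto(a+tb)_+$ is Lipschitz, with derivative $\mathbb 1\{a+tb\ge0\}\,b$ almost everywhere. Integrate this in each coordinate. The integrand has gated norm at most $\|u-u'\|$. ∎

### A.5 Proof of Theorem 4.3

Rotating the inputs and adding or deleting zero columns changes neither $K_\bullet$ nor $L$. We may therefore assume $d=r$. Let $E$ be the column space of $X$, and put
$$\nu(z)=\max\{z^TDv: D\in\mathcal D_X,\ v\in E,\ \|v\|\le1\}.$$

**Covering the masks.** Rescale each gate $g$ so that its first coordinate is $-1$, $0$ or $1$. This gives three families of masks, and each has VC dimension at most $r-1$.

To see this, take any $r$ data points and a vector $c\ne0$ with $\sum_ic_i(x_{i2},\dots,x_{ir})=0$. The sum $\sum_ic_ix_i^Tg$ is constant within a family. Replacing $c$ by $-c$ if necessary, either this constant is negative, or it is zero and some $c_i<0$. In both cases the pattern $\mathbb 1\{x_i^Tg\ge0\}=\mathbb 1\{c_i\ge0\}$ cannot occur.

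Let $\mathcal V$ be a $\frac12$-net of the unit sphere of $E$ with $|\mathcal V|\le5^r$. Put $\mathcal T=\{Dv:D\in\mathcal D_X,\ v\in\mathcal V\}$, so that $\nu(z)\le2\max_{a\in\mathcal T}|z^Ta|$. For fixed $v$, the quantity $\|Dv-D'v\|^2$ is the $L^1$ distance between the masks under the probability weights $v_i^2$. By (F1), $\mathcal T$ contains a $2^{-j}$-net $\mathcal T_j$ with
$$|\mathcal T_j|\le5^r\cdot3er\,(2e4^j)^{r-1}\le N_j:=(C4^j)^{r-1}.$$
In particular, Dudley's bound gives $\mathbb E\,\nu(\zeta)\le C\sqrt r$.

**Chaining.** Set $\mathcal T_0=\{0\}$. Since $\mathcal T$ is finite, we can stop at a level where $\mathcal T_j=\mathcal T$. Link each point of $\mathcal T_j$ to a nearest point of $\mathcal T_{j-1}$. Level $j$ then has at most $N_j$ difference vectors $\ell$, each of length at most $2^{1-j}$.

Fix an integer $J\ge0$. For every link at every level $j$, impose
$$|z^T\ell|\le4\sqrt r\,2^{-J-|j-J|/2}.$$
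Since $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$, these conditions imply $\nu(z)\le48\sqrt r\,2^{-J}$. A condition at level $J+k$ has Gaussian measure at least
$$p_k=\mathbb P\big(|\zeta_1|\le2\sqrt r\,2^{k-|k|/2}\big).$$

For $k\ge0$, the Gaussian tail bound gives $-\log p_k\le2e^{-2r2^k}$. Since $4^k\le e^{2^k}$ and $r\ge2$,
$$\sum_{k\ge0}4^{k(r-1)}(-\log p_k)\le2\sum_{k\ge0}e^{-r2^k}\le1 .$$
For $k<0$, use $\mathbb P(|\zeta_1|\le u)\ge u/2$ on $[0,1]$. This gives $p_k\ge2^{-3|k|/2}$, so
$$\sum_{k<0}4^{k(r-1)}(-\log p_k)\le\sum_{l\ge1}2l\,4^{-l}\le1 .$$
By (F2), all conditions hold together with probability at least $e^{-2N_J}$. Choosing $J$ with $\delta/2<2^{-J}\le\delta$, we obtain
$$-\log\gamma(S_\delta)\le(C/\delta)^{2(r-1)},\qquad S_\delta:=\{\nu\le48\sqrt r\,\delta\},\quad0<\delta\le1. \tag{11}$$

**The gated program.** We have $\{\nu\le a\}\subset a\|X\|_{\rm op}K_G$. So (11) proves the claim for $\tau\le48L_G$. For $\tau\ge CL_G$, Markov's inequality and $\mathbb E\,\nu(\zeta)\le C\sqrt r$ give $\gamma(\tau K_G)\ge\frac12$. The range in between follows by monotonicity, after enlarging $C_0$.

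**The ReLU program.** Put $h=\delta^2$ and define the norm
$$|u|_X^2=\|u\|^2+r\|Xu\|^2/\|X\|_F^2 .$$
The matrix of this quadratic form has trace $2r$, so its determinant is at most $2^r$.

Let $U$ be a maximal $h$-separated subset of the Euclidean unit sphere in the norm $|\cdot|_X$. The open $|\cdot|_X$-balls of radius $h/2$ around its points are disjoint. They lie in the shell $1-h/2\le\|u\|\le1+h/2$. Comparing volumes,
$$|U|\,(h/2)^r2^{-r/2}\le rh\,(3/2)^{r-1},\qquad\text{so}\qquad|U|\le(C/h)^{r-1}. \tag{12}$$
The closed balls of radius $h$ around $U$ cover the sphere, which is connected. Hence the graph joining points of $U$ at distance at most $2h$ has a spanning tree.

Let $\phi_z(u)=z^T(Xu)_+$. Lemma 4.2 gives $|\phi_z(u)-\phi_z(u')|\le\nu(z)\|X(u-u')\|$. So for $z\in S_\delta$, the function $\phi_z$ is $\Lambda$-Lipschitz in $|\cdot|_X$, where $\Lambda=48\delta\|X\|_F$.

Label each $z\in S_\delta$ by the integers $\lfloor\phi_z(u)/(\Lambda h)\rfloor$, $u\in U$. At the root of the tree there are at most $2\sqrt{1+r}/h+2$ possible values, because $\phi_z(0)=0$ and $|u|_X\le\sqrt{1+r}$. At any other vertex there are at most five, given the value at its parent. There are thus at most $\exp((C/h)^{r-1})$ labels.

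If $z$ and $z'$ have the same label, then $|\phi_z-\phi_{z'}|\le3\Lambda h$ on the whole sphere. This means $z-z'\in3\Lambda hK_R$. By (F3),
$$\gamma(S_\delta)\le\exp\big((C/h)^{r-1}\big)\,\gamma(3\Lambda hK_R).$$
Together with (11), this gives
$$-\log\gamma\big(144\,\delta^3\|X\|_FK_R\big)\le(C/\delta)^{2(r-1)}=(C^3/\delta^3)^{\beta_R}.$$
This is the claim for $\tau\le144\|X\|_F$. For larger $\tau$, symmetry and the Sudakov–Fernique inequality give
$$\mathbb E\max_{\|u\|\le1}|\phi_\zeta(u)|\le2\,\mathbb E\|X^T\zeta\|\le2\|X\|_F,$$
so $\gamma(\tau K_R)\ge\frac12$. ∎

### A.6 Proof of Theorem 5.1

Apply Lemma 3.1 with $K=K_\bullet$, and Theorem 4.3 at the radius $n\lambda/(2\sigma)$. This gives (5). For (6), take $f=f^*$. The stated $\lambda$ satisfies $2\lambda B=4C_0\sigma^2s^\alpha/n$ and $(2C_0\sigma L/n\lambda)^\beta=s^{(1-\alpha)\beta}=s^\alpha$. ∎

### A.7 Proof of Theorem 6.1

In this proof and the next, we rescale so that $\sigma=1$, and $\lesssim$, $\gtrsim$, $\asymp$ hide constants depending only on $d$. Put
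$$q=d-1,\qquad k=\lceil\bar s^{\alpha/q}\rceil,\qquad N=k^q\asymp\bar s^\alpha,\qquad M=6k.$$
Then $\bar s^2\asymp k^{2q+1}$ for the gated program and $\bar s^2\asymp k^{2q+3}$ for the ReLU program. Choose $C_d$ so that $n\ge2M^q$.

**The data.** The inputs have the form $x_i=c_i(1,\xi_i/\sqrt q)$.

- Each $\xi$ in the grid $\{0,\frac1M,\dots,\frac{M-1}M\}^q$ is used $\lfloor n/(2M^q)\rfloor$ times, with $c_i=\frac12$. This gives $n_1\in[n/4,n/2]$ inputs.
- The remaining inputs, at least $n/2$ of them, equal $e_1$. For these, $c_i=1$ and $\xi_i=0$.

For $a=(a_2,\dots,a_q)\in\{1,\dots,k\}^{q-1}$, define
$$t_a(\xi)=(1,a/k)^T\xi\in[0,q),\qquad v_a=\sqrt q\,(0,1,a/k).$$
When $q=1$, there is a single empty index $a$. We have $\|v_a\|\le q$ and $x_i^T(te_1-v_a)=c_i(t-t_a(\xi_i))$.

For a smooth function $\chi$ with $\chi(q)=0$, let $[\chi]_a\in\mathbb R^n$ have entries $c_i\chi(t_a(\xi_i))$. Taylor's formula at $q$ gives the two representations
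$$[\chi]_a=-\int_0^q\chi'(t)\,D(te_1-v_a)Xe_1\,dt, \tag{13}$$
$$[\chi]_a=-\chi'(q)\big(X(qe_1-v_a)\big)_++\int_0^q\chi''(t)\big(X(te_1-v_a)\big)_+dt. \tag{14}$$

**Near orthogonality.** Let $P_a(t)=\sum_{k<|j|<3k}\hat P_a(j)e^{2\pi\mathrm ijt}$ be real, with $P_a(0)=0$. We claim that
$$\|[P_a]_a\|^2=\frac{n_1}4\int_0^1P_a^2,\qquad\Big\|\sum_a[P_a]_a\Big\|^2\le2^{q-1}\,\frac{n_1}4\sum_a\int_0^1P_a^2 . \tag{15}$$
Only the grid inputs contribute. The frequencies $j$ are distinct modulo $M$. Averaging over the first grid coordinate therefore gives
$$\Big\|\sum_a[P_a]_a\Big\|^2=\frac{n_1}{4M^{q-1}}\sum_j\ \sum_{m\in\{0,\dots,M-1\}^{q-1}}\Big|\sum_a\hat P_a(j)\,e^{2\pi\mathrm i\,j\,a^Tm/(kM)}\Big|^2 .$$
With a single $a$, this is the identity in (15). For fixed $j$, the numbers $jl/(kM)$, $1\le l\le k$, are $1/M$-separated and lie in an interval of length less than $\frac12$. Applying (F7) in each of the $q-1$ coordinates bounds the sum over $m$ by $(2M)^{q-1}\sum_a|\hat P_a(j)|^2$. This proves (15).

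**A Euclidean ball inside the class.** For $b\in\mathbb R^N$, let
$$P_a(t)=\sum_{k<j\le2k}b_{a,j}\sin(2\pi jt),\qquad Ab=\sum_a[P_a]_a .$$
By (15), the matrix $(8/n_1)A^TA$ has trace $N$ and norm at most $2^{q-1}$. At least $2^{-q}N$ of its eigenvalues are therefore at least $\frac12$.

Since $P_a'$ has a zero in $[0,q]$, we have $|P_a'(q)|\le\int_0^q|P_a''|$. So (13), (14) and the Cauchy–Schwarz inequality give
$$\|Ab\|_G\lesssim k^{(q+1)/2}\|b\|,\qquad\|Ab\|_R\lesssim k^{(q+3)/2}\|b\| .$$
It follows that $\{\|f\|_\bullet\le B\}$ contains a Euclidean ball of dimension at least $2^{-q}N$. Its squared radius is $\gtrsim\bar s^2k^{-q-1}$ in the gated case and $\gtrsim\bar s^2k^{-q-3}$ in the ReLU case. Both quantities are $\asymp N$.

This ball contains a cube of dimension $\asymp N$ and side $\asymp1$. By Assouad's lemma, every estimator has worst-case squared error $\gtrsim N$ on the cube. ∎

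### A.8 Proof of Theorem 6.2

Use the data of Section A.7 with $\alpha=\alpha_G$.

**The teacher.** Put $\mu=B/(2qk^{q-1})$ and $u^*=\mu\sum_a(qe_1-v_a)$. Then $\|u^*\|\le B$ and $Xu^*\ge0$. Thus
$$f^*=(Xu^*)_+=\mu\sum_a[q-t]_a,$$
where $q-t$ denotes the function $t\mapsto q-t$. At the inputs equal to $e_1$, we have $f_i^*=B/2$.

**Directions with no extra penalty.** Let $F(t)=\sum_{|m|<k}(1-|m|/k)e^{2\pi\mathrm imt}\ge0$ be the Fejér kernel, and put
$$\psi_l(t)=k^{-1}F(t-l/k)\sin(4\pi kt),\qquad1\le l\le k.$$
Each $\psi_l$ vanishes at the integers and has frequencies in $k<|j|<3k$. Also,
$$\int_0^1\psi_l^2=\frac1{2k^2}\sum_{|m|<k}\Big(1-\frac{|m|}k\Big)^2\ge\frac1{4k}.$$
For $b\in[-1,1]^N$, let
$$P_a=\sum_lb_{a,l}\psi_l,\qquad h_b=\frac\mu{6\pi k}\sum_a[P_a]_a .$$
Since $\sum_lF(t-l/k)=k$, we have $|P_a|\le1$. Bernstein's inequality for trigonometric polynomials gives $|P_a'|\le6\pi k$. So $q-t+P_a(t)/(6\pi k)$ is nonincreasing on $[0,q]$, going from $q$ to $0$. By (13),
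$$\|f^*+h_b\|_G\le B/2\qquad\text{for all }b\in[-1,1]^N. \tag{16}$$
In particular, $\|f^*\|_G\le B/2$ and $\|h_b\|_G\le B$.

**Two likely events.** By (15), $\|h_b\|^2\lesssim\bar s^2k^{-q-1}\asymp N$, and
$$\mathbb E\max_b\epsilon^Th_b=\frac{\mu}{6\pi k}\sqrt{\frac2\pi}\sum_{a,l}\|[\psi_l]_a\|\gtrsim\frac{\bar s}{\sqrt k}\asymp N .$$
The maximum is Lipschitz in $\epsilon$ with constant $\lesssim\sqrt N$. It therefore exceeds half its mean with probability at least $1-e^{-c_dN}$. On this event, multiply the maximizing $b$ by a small constant depending on $d$. We obtain $h=h_b$ with
$$\epsilon^Th-\tfrac12\|h\|^2\ge2\kappa N, \tag{17}$$
where $\kappa>0$ depends only on $d$.

Put $\tau_0=\kappa N/B$ and $\Delta=\mathrm{dist}(\epsilon,\tau_0K_G)$. Since $L_G\le\sqrt{dn}$, we have $(C_0L_G/\tau_0)^{2q}\lesssim(\bar s/N)^{2q}\asymp N$. By Lemma 3.1 and Theorem 4.3, $\Delta\lesssim\sqrt N$ with probability at least $1-e^{-N}$.

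Neither event involves $\lambda$. Assume both hold, fix any $\lambda>0$, and write $\tau=n\lambda/2$, $\hat f=\hat f_\lambda$ and $e=\hat f-f^*$.

**The case $\tau\le\tau_0$.** By (10), $(\epsilon-e)^Th\le\tau_0B=\kappa N$. With (17), this gives
$$\kappa N\le e^Th-\tfrac12\|h\|^2\le\tfrac12\|e\|^2 .$$

**The case $\tau>\tau_0$.** If $\hat f=0$, then $\|e\|^2\ge nB^2/8\gtrsim N$. Suppose $\hat f\ne0$.

All entries of all vectors in $\mathcal A_G$ lie in $[-1,1]$. Hence $\|\hat f\|_G\ge\|\hat f\|_\infty\ge\|\hat f\|/\sqrt n$. By (9) and (10),
$$\tau\|\hat f\|_G=(\epsilon-e)^T\hat f\le\tau_0\|\hat f\|_G+(\Delta+\|e\|)\|\hat f\| .$$
Also, one of the inputs equal to $e_1$ has $|\hat f_i-B/2|\le\sqrt{2/n}\,\|e\|$. These two facts give
$$\tau-\tau_0\le\sqrt n\,(\Delta+\|e\|),\qquad B/2-\|\hat f\|_G\le\sqrt{2/n}\,\|e\|. \tag{18}$$

Now compare the objective at $\hat f$ with its value at $f^*+h$. By (16) and (17),
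$$2\kappa N\le\epsilon^Te+\tau\big(B/2-\|\hat f\|_G\big).$$
By (9), $\epsilon^Te\le\Delta\|e\|+\tau_0(\|\hat f\|_G+B/2)$. Using $\tau_0B=\kappa N$ and then (18),
$$\kappa N\le\Delta\|e\|+(\tau-\tau_0)\big(B/2-\|\hat f\|_G\big)\le\Delta\|e\|+\sqrt2\,(\Delta+\|e\|)\|e\| .$$
Since $\Delta\lesssim\sqrt N$, we conclude that $\|e\|^2\gtrsim N$. ∎

### A.9 Proof of Theorem 6.3

Assume $d=r$ as in Section A.5. By (12), for $h\le1$ the unit sphere has a Euclidean $h$-net of size at most $(C_2/h)^{r-1}$, with $C_2\ge1$. Set $h=C_2s^{-2/(2r+1)}$. Let $U$ be such a net if $h\le1$, and let $U$ be empty otherwise. Then $|U|\le s^{\alpha_R}$.

Let $V$ be the span of the vectors $(Xu)_+$, $u\in U$. Program (7) has the form of Lemma 3.1 with $\Omega(f)=\min_{v\in V}\|f-v\|_G$. This is the support function of $K=K_G\cap V^\perp$. Lemma 4.2 gives $\Omega(f^*)\le hB$ when $h\le1$, and the same bound is immediate when $h>1$.

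Split $\zeta$ into its independent components in $V$ and $V^\perp$. For $a>0$, (F4) and (F3) give
$$\mathbb E\exp\big(\mathrm{dist}(\zeta,aK)^2/4\big)\le\frac{2^{\dim V/2}}{\gamma_{V^\perp}(aK)}\le\frac{e^{|U|}}{\gamma(aK_G)} .$$
The proof of (6) now applies, with $hB$ in place of $B$ and $t+|U|$ in place of $t$ in the bound. Finally, $(hs)^{\alpha_G}\le C_2s^{\alpha_R}$. ∎

### A.10 Proof of Theorem 7.1

We first prove a bound that holds uniformly over all costs and is preserved by clipping.

**Lemma A.1.** *Fix $X$ and a number $\bar L\ge L$. For every 1-Lipschitz map $\Gamma:\mathbb R^n\to\mathbb R^n$ and every $a\ge1$,*
$$\mathbb E\sup_f\Big[a\,\zeta^T\Gamma(f)-\|\Gamma(f)\|^2-C_3a^2(\bar L\|f\|_\bullet)^\alpha\Big]\le C_3a^2 .$$

*Proof.* Replacing $\Gamma$ by $f\mapsto\Gamma(af)/a$ reduces the claim to $a=1$. For each integer $k\ge1$, let
$$F_k=\{f:(\bar L\|f\|_\bullet)^\alpha\le k\},\qquad K_k=C_0\bar Lk^{-1/\beta}K_\bullet .$$
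Since $1/\alpha=1+1/\beta$, we have $K_k=C_0kF_k^\circ$. Theorem 4.3 gives $\gamma(K_k)\ge e^{-2k}$. By (F4), $\mathbb E\,\mathrm{dist}(\zeta,K_k)\le\sqrt{8k}$.

By (F3), at most $e^{5k/2}$ translates of $K_k$ centered in $\sqrt kB_2$ can be pairwise disjoint. Hence $N(B_2,2C_0\sqrt kF_k^\circ)\le e^{5k/2}$. Apply (F5) in the span of $\mathcal A_\bullet$. It shows that $F_k$ can be partitioned into at most $e^{Ck}$ sets $S$, each of diameter at most $\varrho=C\sqrt k$.

Choose $f_S\in S$, and define
$$Y_S=\zeta^T\Gamma(f_S)-\tfrac12\|\Gamma(f_S)\|^2,\qquad Z_S=\sup_{f\in S}\zeta^T\big(\Gamma(f)-\Gamma(f_S)\big).$$
Then $\mathbb Ee^{Y_S}=1$. By the Sudakov–Fernique inequality and (9),
$$\mathbb EZ_S\le\mathbb E\sup_{f\in S}\zeta^T(f-f_S)\le\varrho\sqrt{8k}+2C_0k\le Ck .$$
As $Z_S$ is $\varrho$-Lipschitz in $\zeta$, Gaussian concentration gives $\mathbb Ee^{Z_S}\le e^{Ck}$.

For $f\in S$ we have $\|\Gamma(f)\|^2\ge\frac12\|\Gamma(f_S)\|^2-\varrho^2$. Therefore
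$$W_k:=\sup_{f\in F_k}\big[\zeta^T\Gamma(f)-\|\Gamma(f)\|^2\big]\le\varrho^2+\max_S(Y_S+Z_S).$$
Summing over $S$ and using Cauchy–Schwarz, $\mathbb Ee^{W_k/2}\le e^{C'k}$ for an absolute constant $C'$. By Jensen's inequality,
$$\mathbb E\sup_{k\ge1}\big[W_k-2(C'+1)k\big]\le2\log\sum_{k\ge1}e^{-k}\le0 .$$
Every $f$ of finite norm lies in some $F_k$ with $k\le1+(\bar L\|f\|_\bullet)^\alpha$. So $C_3=2(C'+1)$ suffices. ∎

We now prove the theorem. Rescale so that $\sigma=1$. Put $C_1=256C_3$ and $Q(\theta)=C_1(\bar L\,\mathrm{cost}(\theta))^\alpha$. Since $\|f_\bullet(X,\theta)\|_\bullet\le\mathrm{cost}(\theta)$, Lemma A.1 gives, for every $X$ and $1\le a\le16$,
$$\mathbb E_\zeta\sup_\theta\Big[a\,\zeta^T\Gamma(f_\bullet(X,\theta))-\|\Gamma(f_\bullet(X,\theta))\|^2-Q(\theta)\Big]\le C_1 . \tag{19}$$

**In-sample error.** Let $e_\theta=f_\bullet(X,\theta)-f^*(X)$. For any fixed $\theta$, optimality in (8) implies
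$$\|e_{\hat\theta}\|^2+Q(\hat\theta)\le2\|e_\theta\|^2+2Q(\theta)-4\epsilon^Te_\theta+\sup_{\theta'}\big[4\epsilon^Te_{\theta'}-\|e_{\theta'}\|^2-Q(\theta')\big].$$
By (1), the noise is centered given $X$. The supremum is convex in $\epsilon$, so (1) and (19) apply with $\Gamma(f)=f-f^*(X)$. Thus
$$\mathbb E\big[\|e_{\hat\theta}\|^2+Q(\hat\theta)\big]\le2n\|f_\bullet(\cdot,\theta)-f^*\|_{L^2(P)}^2+2Q(\theta)+C_1 . \tag{20}$$

**From the sample to $P$.** Let $h_\theta=Tf_\bullet(\cdot,\theta)-f^*$. Then $|h_\theta|\le2$ and $\sum_ih_\theta(x_i)^2\le\|e_\theta\|^2$. Define
$$Z=\sup_\theta\Big[n\|h_\theta\|^2_{L^2(P)}-2\sum_ih_\theta(x_i)^2-Q(\theta)\Big].$$
By Jensen's inequality, $\mathbb EZ$ can only increase if the first term is replaced by $\sum_ih_\theta(x_i')^2$ for an independent sample $x_i'$. Write $h_i=h_\theta(x_i)$ and $h_i'=h_\theta(x_i')$, and note that
$$h_i'^2-2h_i^2=\tfrac32(h_i'^2-h_i^2)-\tfrac12(h_i'^2+h_i^2).$$
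Swap each pair $x_i,x_i'$ at random, and split the supremum between the two samples. This gives the first inequality below, and (F6) gives the second:
$$\mathbb EZ\le\mathbb E\sup_\theta\Big[3\sum_i\omega_ih_i^2-\sum_ih_i^2-Q(\theta)\Big]\le\mathbb E\sup_\theta\Big[12\sum_i\omega_ih_i-\sum_ih_i^2-Q(\theta)\Big].$$
Random signs satisfy (1) with parameter $\sqrt{\pi/2}$, and $12\sqrt{\pi/2}\le16$. So (19) with $\Gamma(f)=Tf-f^*(X)$ gives $\mathbb EZ\le C_1$.

Finally, $n\|h_{\hat\theta}\|^2_{L^2(P)}\le2\|e_{\hat\theta}\|^2+Q(\hat\theta)+Z$. By (20),
$$n\,\mathbb E\|h_{\hat\theta}\|_{L^2(P)}^2\le4n\|f_\bullet(\cdot,\theta)-f^*\|^2_{L^2(P)}+4Q(\theta)+3C_1 .$$
Dividing by $n$ proves the theorem. ∎

### A.11 Proof of Corollary 7.2

For the first claim, insert the teacher or its approximants into Theorem 7.1. A ReLU network is also a gated network of the same cost.

For the second claim, we use the following approximation theorem from [11], restated as Theorem 2 of [8]. For $M\ge1$, every function in the Hölder ball is within $C_{q,\rho}M^{-2\rho/(q+3-2\rho)}$, in the uniform norm, of a ReLU network in $(\xi,1)$ of cost at most $M$.

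Here $d=q+1$, so $\alpha_R=2q/(2q+3)$. Theorem 7.1 bounds the error by
$$C_{q,\rho,\sigma}\Big(M^{-4\rho/(q+3-2\rho)}+n^{-(q+3)/(2q+3)}M^{2q/(2q+3)}\Big).$$
For $M=n^{(q+3-2\rho)/(2q+4\rho)}$, both terms equal $n^{-2\rho/(2\rho+q)}$. ∎
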